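# Identification by smoothness in Bayesian semiparametric regression with a Fourier prior

Claude

*Autonomous unpublished manuscript*

**Summary.** When the parametric component of a semiparametric regression is a function of the smoothing variable, the likelihood does not identify its coefficient. This paper finds posterior limits for that coefficient, at a fixed regression function, under the hierarchical cosine priors of Lenk (1999). It assumes normal errors, an orthogonal design and an aliasing condition that holds for functions of bounded variation. Suppose that one coefficient leaves a residual whose Fourier tails are eventually smaller, by a constant factor, than those on any compact set of other coefficients. Then the posterior converges to that coefficient. For linear components and the algebraic smoother, no rate or regularity of decay is required. Non-linear components require a compact, Hölder continuous family whose competing tails are not exponentially small, and the geometric smoother requires power law bounds. The limit does not involve the prior. For a twice continuously differentiable regression function, the coefficient of a linear trend converges to the average of the slopes at the two end points. If the algebraic decay parameter is held fixed, the posterior instead collapses on the minimizer of a prior-dependent norm, provided that the minimum is finite and unique. For linear components with power law tails, the sharp contraction rate of the algebraic smoother is obtained, and its credible intervals can have limiting coverage 0.

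*Keywords*: Calibration; Hierarchical priors; Identifiability; Smoothing; Spatial confounding

## 1. Introduction

This paper studies the posterior distribution of $\beta$ in the working model

$$y_i=\mu+\eta_\beta(x_i)+g(x_i)+\epsilon_i,\qquad g=\sum_{k=1}^{K}\theta_k\phi_k,\qquad i=1,\ldots,n. \tag{1}$$

Here $\eta_\beta$ is a known family of functions, $\phi_k(x)=2^{1/2}\cos(\pi kx)$, $x_i=(2i-1)/(2n)$, $K=n-1$, and the errors are independent $N(0,\sigma^2)$. Following Lenk (1999), the Fourier coefficients are conditionally independent with

$$\theta_k\sim N\{0,\tau^2\exp(-\gamma c_k)\}. \tag{2}$$

The *algebraic smoother* has $c_k=\log k$ and an exponential prior on $\gamma-1$. The *geometric smoother* has $c_k=k$ and an exponential prior on $\gamma$. The variances $\sigma^2$ and $\tau^2$ have inverse gamma priors, and $\beta,\sigma,\tau,\gamma$ are independent. The intercept has a flat prior; Section 3 shows that a normal prior gives the same limits.

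Any change in $\beta$ can be absorbed by $\mu$ and $g$. Lenk (1999) recommended putting trends, polynomials and change points in the parametric component none the less, and argued that the zero prior means in (2) resolve the ambiguity. All his numerical work uses models of this kind. What, then, does the posterior of $\beta$ estimate?

Let the data be generated by

$$y_i=f(x_i)+\epsilon_i,\qquad \epsilon_i\ \text{independent } N(0,\sigma_0^2), \tag{3}$$

for a fixed function $f$. No true $\beta$ is assumed. Write $r_k(\beta)=\int_0^1(f-\eta_\beta)\phi_k$, and define the tails

$$T_j(\beta)=\sum_{k>j}r_k(\beta)^2,\qquad T_j(A)=\inf_{\beta\in A}T_j(\beta). \tag{4}$$

A value $\beta^*$ *dominates* a non-empty compact set $A$ if $T_j(A)>0$ for every $j$ and

$$\limsup_{j\to\infty}\,T_j(\beta^*)/T_j(A)<1. \tag{5}$$

It is the *smoothest coefficient* if it dominates every such set that does not contain it. There is at most one smoothest coefficient.

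The main result is that dominated sets lose their posterior mass, and that the posterior converges to the smoothest coefficient when one exists. For a linear component and the algebraic smoother, the only further requirement is that aliasing is negligible. The tails may decay like a power, faster than exponentially or erratically, and the advantage in (5) may be arbitrarily slight.

The same lack of identification arises in two large literatures. In the calibration model of Kennedy and O'Hagan (2001), $\eta_\beta$ is a simulator and $g$ is its discrepancy from reality. Tuo and Wu (2016), for noiseless data, and Tuo *et al.* (2020), for a prescribed sequence of penalties, showed that simplified point estimators converge to the minimizer of a reproducing kernel norm. That limit depends on the chosen kernel. In spatial regression, $\eta_\beta$ is the effect of an exposure that varies with location. Guan *et al.* (2023) proposed identifying this effect at high frequencies, and (5) is a deterministic version of their idea. Datta and Stein (2025) studied when the effect is estimable for Gaussian random fields. Huang (2026) showed that generalized least squares with a fixed, sufficiently smooth working spectrum converges to the association at the finest scale. The present results concern a fixed function and the full posterior, with the amplitude, smoothness and error variance all unknown.

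Other related theory addresses different questions. Speckman (1988), Bickel and Kleijn (2012) and Gilbert *et al.* (2024) require variation in the covariate that is not a function of $x$. Identification for prior-almost every $g$, as discussed by Florens and Simoni (2021), gives no conclusion at a specified $f$. Stein (1993), Szabó *et al.* (2013) and Knapik *et al.* (2016) studied likelihood-based choices of amplitude or smoothness for estimating the curve itself. The last two papers locate a hyperparameter through the sign of a marginal likelihood derivative. The proof below adapts that idea, using finite changes of variable in the posterior.

Section 2 gives the assumptions and the analysis conditional on the smoothing parameters. Section 3 states the limit theorems, and Section 4 applies them. Section 5 discusses their scope. The proofs of the theorems are in the appendices.

## 2. Conditional analysis

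All functions are bounded and measurable. The parametric component is of one of two types.

**(L)** $\eta_\beta(x)=h(x)'\beta$ for $\beta\in\mathbb R^p$, and $\beta$ has a non-singular normal prior $N(b_0,B_0)$.

**(N)** $\beta$ lies in a compact convex set $B\subset\mathbb R^p$ with non-empty interior. Its prior density is bounded away from 0, and $\sup_x|\eta_{\beta_1}(x)-\eta_{\beta_2}(x)|\le C|\beta_1-\beta_2|^{\alpha_0}$ for some $\alpha_0>0$.

The letters $C$ and $c$ denote positive constants that may change from line to line. For a function $v$, put $v_k=\int v\phi_k$. Put $\tilde v_k=n^{-1}\sum_i v(x_i)\phi_k(x_i)$ for $k\le K$, and $\tilde v_k=0$ for $k>K$. The aliasing condition is as follows.

**(A)** For $v=f-\eta_\beta$, uniformly for $\beta$ in compact sets,

$$\sup_n\ n\sum_{k\ge1}(\tilde v_k-v_k)^2<\infty. \tag{6}$$

Bound (6) holds uniformly over functions with bounded total variation. To see this, take the indicator of an interval from 0 to $x_0$ that contains $i_0$ design points. For $k\le K$,

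$$v_k=\frac{2^{1/2}\sin(\pi kx_0)}{\pi k},\qquad \tilde v_k=\frac{2^{1/2}\sin(\pi ki_0/n)}{2n\sin\{\pi k/(2n)\}}.$$

These differ by $O(1/n)$, because $|i_0/n-x_0|\le1/(2n)$ and $1/\sin y-1/y$ is bounded on $(0,\pi/2]$. The terms with $k>K$ are $O(1/k)$. Up to a constant, a function of bounded variation is a signed mixture of such indicators.

Bound (6) also holds for continuous $v$ with $\sum k^{2s}v_k^2<\infty$ for some $s>1/2$. This follows from the Cauchy–Schwarz inequality and $\tilde v_k-v_k=\sum_{l\ge1}(-1)^l(v_{2nl-k}+v_{2nl+k})$ for $k\le K$.

The cosines are orthonormal on the design. After $\mu$ and $\theta$ have been integrated out of (1), the statistics $Z_k=n^{-1/2}\sum_i y_i\phi_k(x_i)$, $1\le k\le K$, are independent with

$$Z_k\sim N(n^{1/2}\tilde\eta_{\beta,k},\ \sigma^2/u_k),\qquad u_k=\frac1{1+\lambda\exp(-\gamma c_k)},\qquad \lambda=\frac{n\tau^2}{\sigma^2}. \tag{7}$$

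The weights $u_k$ increase with $k$ and cross $1/2$ at a *cut-off* $m$. It equals $\lambda^{1/\gamma}$ for the algebraic smoother and $\log(\lambda)/\gamma$ for the geometric smoother.

Let $a_k(\beta)=n^{1/2}(\tilde f_k-\tilde\eta_{\beta,k})$. Apart from noise, the likelihood measures lack of fit by $F$, whose continuous version is $G$:

$$F(\beta)=\sum_{k\le K}u_ka_k(\beta)^2,\qquad G(\beta)=n\sum_{k\ge1}u_kr_k(\beta)^2. \tag{8}$$

Condition (A) and the triangle inequality give

$$|F(\beta)^{1/2}-G(\beta)^{1/2}|+\Big|\Big\{\sum_{k>j}a_k(\beta)^2\Big\}^{1/2}-\{nT_j(\beta)\}^{1/2}\Big|\le C(1+|\beta|). \tag{9}$$

With $u_0=0$ and $d_j=u_{j+1}-u_j\ge0$, summation by parts yields

$$G(\beta)=n\sum_{j\ge0}d_jT_j(\beta). \tag{10}$$

Equation (10) suggests a preference for small tails, but there are two obstacles. First, $G$ need not diverge. For the algebraic smoother with fixed $\sigma,\tau,\gamma$, the posterior precision in case (L) stays bounded whenever $\sum k^\gamma|h_k|^2<\infty$. Second, the first few terms of (10), about which (5) says nothing, may carry a fixed share of the sum. The next section shows that learning the smoothing parameters removes both obstacles.

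## 3. Posterior limits

The posterior is said to *converge to* $\beta^*$ if $\Pi(|\beta-\beta^*|>\delta\mid Y)\to0$ in probability under (3) for every $\delta>0$.

Theorem 1 has three notable features. The limit is a property of $f$, the family $\eta_\beta$ and the basis, and contains no constant from the prior. The residual $f-\eta_{\beta^*}$ need not resemble a draw from the prior. Finally, the posteriors of $\tau$ and $\gamma$ need not converge.

**Theorem 1.** Assume (A) and either (L) or (N). Let $\beta^*$ dominate the compact set $A$, and suppose that one of the following holds.

(a) The smoother is algebraic and the component is of type (L).

(b) The smoother is algebraic, the component is of type (N), and $j^{-1}\log T_j(A)\to0$.

(c) The smoother is geometric, and $T_j(\beta^*)\le Cj^{-2t}$ and $T_j(A)\ge cj^{-2t}$ for some $t>0$ and all $j\ge1$.

Then $\Pi(\beta\in A\mid Y)\to0$ in probability. If $\beta^*$ is the smoothest coefficient, and (a), (b) or (c) holds for every compact $A$ that excludes it, then the posterior converges to $\beta^*$.

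The proof is in Appendix A. The strict inequality in (5) cannot be relaxed. In a compact family whose members differ by cosine polynomials of bounded degree, all the tails eventually coincide, yet the whole parameter space cannot lose its mass.

The next theorem isolates the role of the prior on $\gamma$. If only the variances are learned, the posterior still becomes degenerate, but at a point that depends on the analyst's choice of $\gamma$. This is a fully Bayesian counterpart, for model (1), of the calibration limits cited in Section 1.

**Theorem 2.** Assume (A) and either (L) or (N). Use the algebraic smoother with $\gamma>1$ fixed and the inverse gamma priors on $\sigma^2$ and $\tau^2$. Suppose that

$$J(\beta)=\sum_{k\ge1}k^\gamma r_k(\beta)^2\in[0,\infty]$$

has a unique minimizer $\beta_\gamma$, with $J(\beta_\gamma)<\infty$. Then the posterior converges to $\beta_\gamma$.

For example, let $p=1$, $h=\sum_k2^{-k}\phi_k$ and $f=\phi_1$. When $\gamma$ is learned the limit is 0. When $\gamma$ is fixed the limit is $(2\sum_k k^\gamma4^{-k})^{-1}$.

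The last theorem gives the rate of convergence. In case (L), define

$$H_j=\min_{|b|=1}\sum_{k>j}(h_k'b)^2.$$

**Theorem 3.** Assume (A) and (L), and use the algebraic smoother with its prior on $\gamma$. Suppose that $T_j(\beta^*)\le Cj^{-2s}$ and $H_j\ge cj^{-2t}$ for all $j\ge1$, where $0<t<s$. Put $\delta_n=n^{-(s-t)/(2s+1)}$.

(a) For some $C_1$, $\Pi(|\beta-\beta^*|>C_1\delta_n\mid Y)\to0$ in probability.

(b) Suppose also that $p=1$, $H_j\le Cj^{-2t}$ and $r_k(\beta^*)=C_0k^{t-s}h_k$ with $C_0>0$. Then, for some $C_2>0$, $\Pi(\beta-\beta^*<C_2\delta_n\mid Y)\to0$ in probability. In particular, an equal-tailed credible interval of any fixed level covers $\beta^*$ with probability tending to 0.

Theorems 2 and 3 are proved in Appendix B. The posterior attains the rate $\delta_n$ without knowing $s$. When $s$ is known a faster rate is available: by (9), least squares on the coordinates $k>n^{1/(2s)}$ has error $O_p(n^{-(s-t)/(2s)})$.

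A non-singular normal prior for the intercept multiplies the posterior density by a normal density evaluated at $\bar y$. That factor is bounded above, and is bounded away from 0 when $\beta$, $\sigma$ and $\bar y$ are bounded. The proofs show that $\sigma$ is bounded in posterior probability. Hence the statements of convergence to a point, and theorem 3, also hold for such a prior.

## 4. Examples

The first consequence says when a coefficient with a scientific meaning is recovered.

**Corollary 1.** Assume (A) and (L), and use the algebraic smoother. Let $f=h'\beta^*+g^*$, where $H_j>0$ for all $j$ and $\sum_{k>j}(g^*_k)^2=o(H_j)$. Then the posterior converges to $\beta^*$.

*Proof.* If $|\beta-\beta^*|\ge\delta$, then $T_j(\beta)^{1/2}\ge\{\delta-o(1)\}H_j^{1/2}$. The ratio in (5) therefore tends to 0. ∎

Thus $g^*$ may be highly correlated with $h$, and any vanishing ratio of tails is enough. One example is a step $h$ at an interior point with an absolutely continuous $g^*$. There $H_j\sim1/(\pi^2j)$ and $kg_k^*\to0$. Another is $h_k=\exp(-k^2)$ with $g^*_k=h_k/\log(k+1)$.

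For polynomial components the limit is determined entirely at the boundary. Subtracting a polynomial to accelerate a Fourier series is a classical device (Lanczos, 1966), which Eubank and Speckman (1990) used in regression. The posterior carries out this subtraction by itself.

**Corollary 2.** Let $\eta_\beta(x)=\beta_1x+\cdots+\beta_px^p$, with a normal prior, and use either smoother.

(a) If $p=1$ and $f\in C^2[0,1]$, the posterior converges to $\{f'(0)+f'(1)\}/2$.

(b) If $p$ is even and $f\in C^p[0,1]$, the posterior converges to the unique $\beta^*$ for which $\eta_{\beta^*}$ and $f$ have the same derivatives of orders $1,3,\ldots,p-1$ at both 0 and 1.

*Proof.* Condition (A) holds by bounded variation. Two integrations by parts give

$$v_k=(\pi k)^{-2}\big[2^{1/2}\{(-1)^kv'(1)-v'(0)\}-(v'')_k\big]. \tag{11}$$

For (a), it follows that, uniformly on compact sets,

$$j^3T_j(\beta)\to\frac{2}{3\pi^4}\big[\{f'(0)-\beta\}^2+\{f'(1)-\beta\}^2\big].$$

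Theorem 1 applies with $t=3/2$.

For (b), consider a polynomial of degree at most $p$ whose listed derivatives vanish. Its derivative of order $p-1$ is linear with two zeros, and so is 0. By downward induction the polynomial is constant. Hence the map from $b$ to the listed derivatives of $h'b$ is a bijection, and $\beta^*$ exists and is unique.

Iterating (11) gives $T_j(\beta^*)=o(j^{-2p})$. It also gives $h_k'b=\sum_{l=1}^{p/2}A_l^{\pm}k^{-2l}$, where the superscript records the parity of $k$ and $(A_l^\pm)$ is an invertible linear image of $b$. The functions $y^{-2l}$ are linearly independent on $[1,2]$. Riemann sums over each parity in $j<k\le2j$ therefore show that $H_j\ge cj^{1-2p}$. Theorem 1 applies with $t=p-1/2$. ∎

These limits can be far from the usual meaning of a trend. Take the test functions of Lenk (1999), leaving out his additional noisy covariate. For the cubic of his simulation A, the trend coefficient converges to 13.8, whereas the least squares slope of $f$ is 2.0. For the function of simulation C the two values are $-9.9$ and $-16.8$.

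Theorem 3(b) also applies to a simple function. For $h(x)=x$ and $f(x)=3x^2-2x^3$, equation (11) gives $\beta^*=0$ and $r_k(0)=12h_k/(\pi k)^2$. Here $t=3/2$ and $s=7/2$. Under the algebraic smoother the posterior concentrates between two positive multiples of $n^{-1/4}$, so its credible intervals exclude its own limit.

Some condition on $f$ is unavoidable. The last corollary uses the category argument of Freedman (1965).

**Corollary 3.** Use (L) and the algebraic smoother. Let $h$ be continuous and satisfy (6), with $H_j>0$ for all $j$. There is a dense $G_\delta$ set of functions $f\in C[0,1]$ with the following property: for every $b\in\mathbb R^p$, the posterior converges to $b$ along some subsequence of sample sizes.

*Proof.* For rational $b$ and a positive integer $l$, let $U_{b,l}$ contain those $f$ for which $E_f\Pi(|\beta-b|<1/l\mid Y)>1-1/l$ for some $n\ge l$. This set is open, because the law of $Y$ is continuous in $f$ in total variation. By corollary 1 it contains $h'b$ plus any cosine polynomial, so it is dense. Baire's theorem applies to the intersection of these sets. ∎

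## 5. Discussion

Under the conditions of theorem 1, the hierarchical Fourier prior does identify the parametric component, and it does so by selecting the smoothest residual. Zero prior means are not enough for this. With fixed smoothing parameters the posterior may remain diffuse, and with a fixed decay rate it may become certain of a value that the decay rate dictates.

The estimand is appropriate when the omitted effects are believed to be smoother than the modelled effect. Otherwise it may be unexpected, as corollary 2 shows for trends. Even when it is appropriate, theorem 3 shows that the posterior spread can understate the error.

The proofs of theorems 1–3 use the cosines only through their orthonormality, in $L^2$ and on the design, and condition (A). They therefore also apply to products of cosines on a square lattice in any dimension, enumerated in order of their largest frequency index, whenever (A) holds.

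Irregular designs, non-normal errors and additional noisy covariates are not treated. Condition (5) is shown to be sufficient, and no claim is made that it is necessary. It also remains open whether the extra tail conditions in parts (b) and (c) of theorem 1 can be removed.

## Appendix A: Proof of theorem 1

Rescaling changes only constants in the assumptions and priors, so take $\sigma_0=1$. Then $Z_k=n^{1/2}\tilde f_k+z_k$ with independent standard normal $z_k$.

Probability statements refer to the joint law of the data and one posterior draw $(\beta,\sigma,\tau,\gamma)$. An event has posterior probability tending to 0 in probability exactly when its joint probability tends to 0. Put $\kappa_n=1$ in case (L) and $\kappa_n=\log n$ in case (N). Terms written $O_p(\kappa_n)$ may depend on an accompanying $\varepsilon$, but the constants $C$ do not.

Let $\tau^2$ have shape $\alpha$ and scale $\nu$. Put $w_k=1-u_k$ and

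$$N=\sum_{k\le K}w_k,\qquad I=-\sum_{k\le K}\log u_k,\qquad S(\beta)=\sum_{k\le K}u_k\{a_k(\beta)+z_k\}^2,\qquad L=\frac{2\nu n}{\lambda}.$$

The argument $\beta$ of $F$ and $S$ is omitted when there is no ambiguity. With $\ell=\log\lambda$,

$$I-N=\sum_{k\le K}\psi(\ell-\gamma c_k),\qquad \psi(x)=\log(1+e^x)-\frac{e^x}{1+e^x},\qquad \psi'(x)=\Big(\frac{e^x}{1+e^x}\Big)^2. \tag{12}$$

The function $\psi$ is positive and increasing, and $\psi(0)>1/8$.

Sections A.1–A.4 treat the algebraic smoother. In Sections A.1–A.3, $\gamma$ may be random or fixed. Since $\gamma>1$,

$$w_k\le\min(1,m/k),\qquad N\le m(1+\log n),\qquad N\le m\{1+\log(n/m)\}\ \text{ if } m\le n. \tag{13}$$

### A.1. The noise

**Lemma 1.** For every $\varepsilon>0$, uniformly in $\beta,\lambda,\gamma$,

$$\big|S-\|z\|^2+N-F\big|\le\varepsilon(m+F)+O_p(\kappa_n). \tag{14}$$

Let $q=\lceil n^{3/4}\rceil$. With probability tending to 1, $S\ge\sum_{k\le K-q}u_k$ for all $\beta,\lambda,\gamma$.

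*Proof.* By the law of the iterated logarithm, $X=\max_j j^{-2/3}|\sum_{k\le j}(z_k^2-1)|$ is $O_p(1)$. Summation by parts and (13) give

$$\Big|\sum_{k\le K}w_k(z_k^2-1)\Big|\le X\int_0^\infty\min(1,m/y)\,\mathrm d(y^{2/3})=3Xm^{2/3}. \tag{15}$$

We next show that, uniformly in $\beta$ and $0\le j<K$,

$$2\Big|\sum_{j<k\le K}a_kz_k\Big|\le\varepsilon\sum_{j<k\le K}a_k^2+\{\log(j+2)+\kappa_n\}O_p(1). \tag{16}$$

In case (L), the vectors $(a_k(\beta))_{j<k\le K}$ lie in a fixed subspace of dimension at most $p+1$. Let $\chi_j$ be the length of the projection of $z$ on that subspace. A union bound gives $\max_j\chi_j^2/\log(j+2)=O_p(1)$, and (16) follows from the Cauchy–Schwarz inequality.

In case (N), take a net of $B$ with mesh $n^{-1/\alpha_0}$ and polynomial size. Moving to the nearest net point changes the vector $a$ by $O(n^{-1/2})$, and so changes both sums in (16) by $O_p(1)$. On the net, the standardized sums are polynomially many standard normal variables, whose largest square is $O_p(\log n)$. This proves (16).

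Multiply (16) by $d_j$ and add. Since

$$\sum_jd_j\log(j+2)\le\log2+\sum_kw_k/k\le C\log(m+2),$$

the cross-term in $S$ is at most $\varepsilon F+\{\log(m+2)+\kappa_n\}O_p(1)$ in absolute value. Both $m^{2/3}O_p(1)$ and $\log(m+2)O_p(1)$ are at most $\varepsilon m/2+O_p(1)$, uniformly in $m$. With (15), this proves (14).

Finally, (16) with $\varepsilon=1$ shows that, with probability tending to 1, $\sum_{j<k\le K}(a_k+z_k)^2\ge(K-q-j)_+$ for all $j$ and $\beta$. Multiplying by $d_j$ and adding gives the second assertion. ∎

### A.2. The likelihood

Twice the log-ratio of the true density of $Z$ to the density in (7) is

$$D=K\log\sigma^2+I+S/\sigma^2-\|z\|^2.$$

**Lemma 2.** Uniformly in all the parameters, $D\ge c\min(m+F,n)-O_p(\kappa_n)$.

*Proof.* Minimizing over $\sigma$ gives

$$D\ge K\log(S/K)+I+K-\|z\|^2, \tag{17}$$

and $\|z\|^2=K+O_p(n^{1/2})$. Choose a small $\delta>0$ and then a much smaller $\delta'>0$. There are three cases.

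*Case 1: $m\le\delta'n$ and $F\le\delta n$.* Apply $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$, to obtain $D\ge I+S-\|z\|^2-(S-K)^2/K$. By (13), $N^2/n\le m\delta'\{1+\log(1/\delta')\}^2$, and also $F^2/n\le\delta F$. Lemma 1 therefore gives

$$D\ge I-N-m/100+F/2-O_p(\kappa_n). \tag{18}$$

By (12), $I-N\ge(m-1)/8$, which proves the bound.

*Case 2: $m\le\delta'n$ and $F>\delta n$.* Lemma 1 gives $S\ge K+\delta n/2$ with probability tending to 1. Then (17) gives $D\ge cn$.

*Case 3: $m>\delta'n$.* Put $K'=K-q$ and $l=\lfloor\delta'n/4\rfloor$, and let $\bar u$ be the mean of $u_1,\ldots,u_{K'}$. For $k\le l$,

$$u_{k+2l}/u_k\ge u_{2l}/u_l\ge R=(1+2^\gamma)/2.$$

The product of each such pair is at most $4R/(1+R)^2$ times the square of its mean. The inequality between arithmetic and geometric means now gives

$$K'\log\bar u-\sum_{k\le K'}\log u_k\ge l\log\frac{(1+R)^2}{4R}\ge cn\gamma.$$

Also $\bar u\ge3^{-\gamma}u_K/2$ for large $n$, and $S\ge K'\bar u$ by lemma 1. Hence $K\log(S/K)+I\ge cn\gamma-Cq\gamma$. By (17), $D\ge cn$ with probability tending to 1. ∎

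Let $\bar D=-2\log\int\exp(-D/2)\,\mathrm d\Pi$, where the integral is over the prior. We use two standard facts (see Ghosal and van der Vaart (2017), chapter 8).

(i) A posterior draw has $D\le\bar D+O_p(1)$. Indeed, Bayes's formula gives $\Pi(D>\bar D+2x\mid Y)\le e^{-x}$.

(ii) Suppose that $\bar D\le b_n$ with probability tending to 1, where $b_n\to\infty$. Then non-random sets with prior probability at most $\exp(-b_n)$ have vanishing posterior probability. This follows from $E\exp(-D/2)=1$ and Markov's inequality.

To bound $\bar D$, fix a parameter value $\beta^*$ and $\gamma_0>1$. Restrict the integral to

$$1\le\sigma^2\le1+1/n,\qquad1\le\tau^2\le2,\qquad|\beta-\beta^*|\le n^{-1/\alpha_0} \tag{19}$$

and $\gamma_0\le\gamma\le\gamma_0+1/\log n$. Here $\alpha_0=1$ in case (L), and $\gamma_0=\gamma$ when $\gamma$ is fixed. This set has prior probability at least $n^{-C}$.

On this set $m\asymp n^{1/\gamma_0}$, $I\le m\int_0^\infty\log(1+y^{-\gamma})\,\mathrm dy\le Cm$, and $F(\beta)\le CG(\beta^*)+C$. Lemma 1 gives $D\le I+m+2F+O_p(\kappa_n)$. Thus, with probability tending to 1,

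$$\bar D\le C\Big\{n^{1/\gamma_0}+\sum_k\min(n,k^{\gamma_0})\,r_k(\beta^*)^2\Big\}=o(n). \tag{20}$$

### A.3. The smoothing parameters

**Lemma 3.** A posterior draw satisfies the following, for every $\varepsilon>0$.

(a) $m+F+L=o_p(n)$ and $\sigma^2=1+o_p(1)$.

(b) $m\le C(F+L)+O_p(\kappa_n)$.

(c) If $\gamma$ is random, then $L\le(\varepsilon+C/\log m)(m+F)+O_p(\kappa_n)$ on the event $m\ge2$.

(d) For each fixed $\beta^*$, $F(\beta)\le(1+\varepsilon)F(\beta^*)+\varepsilon m+O_p(\kappa_n)$.

*Proof of (a).* Lemma 2, fact (i) and (20) give $m+F=o_p(n)$. The prior probability that $\tau^{-2}>\varepsilon n$ is exponentially small in $n$, so fact (ii) gives $L/\sigma^2=2\nu/\tau^2=o_p(n)$.

Let $\sigma^2$ have shape $\alpha_1$ and scale $\nu_1$, and let $\zeta$ be the rate of the exponential prior. In the coordinates $(\beta,\sigma^2,\ell,\gamma)$, the posterior density $P$ satisfies

$$-2\log P=(K+2\alpha+2\alpha_1+2)\log\sigma^2+I+\frac{S+L+2\nu_1}{\sigma^2}+2\alpha\ell+2\zeta\gamma-2\log\pi(\beta)+\text{constant}, \tag{21}$$

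where $\pi$ is the prior density of $\beta$. Hence $(S+L+2\nu_1)/\sigma^2$ is conditionally $\chi^2$ with $K+O(1)$ degrees of freedom. Lemma 1 gives $S=K+o_p(n)$. It follows that $\sigma^2\to1$ and $L=o_p(n)$.

More precisely, $|\sigma^2-1|\le C(N+m+F+L)/n+O_p(n^{-1/2})$. If $N^+$ is the smaller of the two bounds on $N$ in (13), then

$$|\sigma^{-2}-1|\,N^+=o_p(m+F+L). \tag{22}$$

For (b) and (c) we use the following observation. Let $\Psi$ be an injective map from part of the parameter space into that space, with Jacobian at least 1. Then $\int P\circ\Psi\le1$. By Markov's inequality, the posterior probability that $P\circ\Psi>e^xP$ is at most $e^{-x}$. Primes in the next two arguments denote values after the map.

*Proof of (b).* Use the map $\ell\mapsto\ell-1$. Then $m'\le m$, $F'\le eF$ and $L'=eL$. Equation (21) gives

$$I-I'\le\{S'-S+(e-1)L\}/\sigma^2+O_p(1).$$

Apply (14) to $S$ and $S'$, and use (22). The result is

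$$(I-N)-(I'-N')\le C(F+L)+\varepsilon m+O_p(\kappa_n).$$

By (12), every term on the left is non-negative, and each $k\le m$ contributes at least $(1+e)^{-2}$. Taking $\varepsilon$ small proves (b).

*Proof of (c).* On the set $m\ge2$, use the map

$$(\ell,\gamma)\mapsto\big(\ell+1,\ \gamma(\ell+1)/\ell\big).$$

It is injective, with Jacobian $1+1/\ell$. It leaves $m$ unchanged, increases $\gamma$ by $1/\log m$, and divides $L$ by $e$. It adds $\log(m/k)/\log m$ to $\ell-\gamma\log k$. Since $0\le\psi'\le1$,

$$(I'-N')-(I-N)\le\sum_{k\le m}\frac{\log(m/k)}{\log m}\le\frac m{\log m}.$$

For $k\le m$ we have $u_k'\le u_k$. For $k>m$ we have $u_k\ge1/2$, and

$$u_k'-u_k\le w_k\frac{\log(k/m)}{\log m}\le\frac1{e\log m}\le\frac{u_k}{\log m}.$$

Thus $F'\le F+F/\log m$. Equation (21) gives

$$(1-e^{-1})L/\sigma^2\le I'-I+(S'-S)/\sigma^2+O_p(1).$$

Both $N$ and $N'$ are at most $N^+$. By (14), (22) and the preceding bounds, the right-hand side is at most

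$$C(m+F)/\log m+\varepsilon(m+F+L)+O_p(\kappa_n).$$

Moving the term $\varepsilon L$ to the left proves (c).

*Proof of (d).* Condition on $\sigma,\lambda,\gamma$. In case (L), the function $S(\beta)/\sigma^2+(\beta-b_0)'B_0^{-1}(\beta-b_0)$ exceeds its minimum by a $\chi_p^2$ variable.

In case (N), $S\le S(\beta^*)+O_p(1)$ on the ball in (19), which has prior probability at least $n^{-C}$. The conditional probability that $S$ exceeds this bound by $2\sigma^2(C\log n+x)$ is therefore at most $e^{-x}$.

Since $\sigma^2=O_p(1)$, both cases give $S(\beta)\le S(\beta^*)+O_p(\kappa_n)$. Now apply (14) to both sides. ∎

### A.4. The algebraic smoother

We define an event $E$ and, on $E$, a point $\beta^\circ\in A$.

For the first assertion of the theorem, let $E=\{\beta\in A\}$ and $\beta^\circ=\beta$. In case (N), the second assertion follows by taking $A=\{\beta\in B:|\beta-\beta^*|\ge\delta\}$.

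For the second assertion in case (L), let $E=\{|\beta-\beta^*|\ge\delta\}$ and let $A$ be the sphere of radius $\delta$ about $\beta^*$. Let $\beta^\circ$ be the point where the segment from $\beta^*$ to $\beta$ meets $A$.

In each case $F(\beta^\circ)\le\max\{F(\beta),F(\beta^*)\}$, using convexity in the last. Write $G^*=G(\beta^*)$. Lemma 3(d) and (9) give, on $E$ and for every $\varepsilon>0$,

$$\max\{F(\beta),G(\beta^\circ)\}\le(1+\varepsilon)G^*+\varepsilon m+O_p(\kappa_n). \tag{23}$$

By domination there are $\rho\in(0,1)$ and $j_0\ge1$ such that

$$T_j(\beta^*)\le(1-\rho)T_j(A)\qquad(j\ge j_0). \tag{24}$$

All the statements below are made on $E$. We show that its probability tends to 0.

*Step 1: the cut-off diverges.* Fix an integer $M\ge j_0$. Then $T_M(\beta)^{1/2}\ge c(1+|\beta|)$ on $E$. This is immediate when $\beta\in A$. In the unbounded case, convexity of $T_M^{1/2}$ and (24) give

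$$T_M(\beta)^{1/2}\ge\delta^{-1}|\beta-\beta^*|\{1-(1-\rho)^{1/2}\}T_M(A)^{1/2}.$$

If $m\le M$, then $u_k\ge1/2$ for $k>M$, and (9) gives $F(\beta)\ge cn$ for large $n$. Since $F=o_p(n)$, it follows that $m\to\infty$ in probability on $E$.

*Step 2: the lack of fit outweighs the noise.* By step 1, parts (b) and (c) of lemma 3 and inequality (23) combine to give, for every $\varepsilon>0$,

$$m\le CG^*+O_p(\kappa_n),\qquad L\le\varepsilon G^*+O_p(\kappa_n),\qquad G(\beta^\circ)\le(1+\varepsilon)G^*+O_p(\kappa_n).$$

Moreover, $\{m+G(\beta^\circ)\}/\kappa_n\to\infty$. Under (a) this follows from step 1. Under (b), if $m\le M\log n$ for any fixed $M$, then

$$G(\beta^\circ)\ge nT_{\lceil m\rceil}(A)/2\ge n^{1-o(1)}.$$

Consequently $G^*/\kappa_n\to\infty$, and

$$0<G(\beta^\circ)\le\{1+o_p(1)\}G^*,\qquad L=o_p(G^*). \tag{25}$$

*Step 3: low frequencies are negligible.* Fix a large $\Gamma$. If $\gamma\le\Gamma$, then

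$$nu_{j_0}\le n\exp(\Gamma c_{j_0})/\lambda=O(L)=o_p(G^*).$$

If $\gamma>\Gamma$ and $m\ge j_0+1$, then

$$G(\beta^\circ)\ge nu_{j_0+1}T_{j_0}(A)\ge\tfrac12\exp\{\Gamma(c_{j_0+1}-c_{j_0})\}\,T_{j_0}(A)\,nu_{j_0}.$$

Since $\Gamma$ is arbitrary, (25) gives $nu_{j_0}=o_p(G^*)$.

Finally, split (10) at $j_0$ and use (24) and (25):

$$G^*\le nu_{j_0}T_0(\beta^*)+(1-\rho)G(\beta^\circ)\le\{1-\rho+o_p(1)\}G^*.$$

This is incompatible with $G^*>0$. Hence the probability of $E$ tends to 0, which proves the theorem under (a) and (b).

### A.5. The geometric smoother

Now $m=\ell/\gamma$. If $\ell\ge1$ and $k\ge m$, then $w_k\le\exp(1-k/m)\le m/k$. Thus (13) and lemma 1 hold on the set $\ell\ge1$.

Lemma 2 holds on the set where $\ell\ge1$ and $\gamma\ge1/n$. Only case 3 changes. There $R=\{1+\exp(\gamma l)\}/2$ and $\bar u\ge\exp(-n\gamma)u_K$, so the same argument applies with $n\gamma$ in place of $\gamma$.

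Put $m_*=(n/\log n)^{1/(2t+1)}$ and $b_n=m_*\log n=nm_*^{-2t}$. Restrict the prior to (19) and $1\le\gamma m_*/\log n\le2$. This set has prior probability at least $n^{-C}$, and on it $m\asymp m_*$ and $I\le Cb_n$. Splitting the sum at $m/\log n$ and $m/2$ gives

$$G(\beta^*)\le CT_0(\beta^*)+n\lambda^{-1/2}T_{\lfloor m/\log n\rfloor}(\beta^*)+nT_{\lfloor m/2\rfloor}(\beta^*)\le Cb_n.$$

As in (20), $\bar D\le Cb_n$ with probability tending to 1.

The following bounds therefore hold for a posterior draw with probability tending to 1. Facts (i) and (ii) give $D\le Cb_n$ and $\tau^{-2}\le Cb_n$. Since $D\ge K\log\sigma^2-\|z\|^2$, we have $\sigma^2\le3$. Hence $n\tau^2\ge cm_*^{2t}$ and $\ell\ge c\log n$. Also $\gamma\ge1/n$, since otherwise every variance in (7) would exceed $n\tau^2/e$, which would make $D\ge n$.

Lemma 2 now gives $m+F\le Cb_n=o(n)$, so (18) applies. Each $k\le m/2$ contributes at least $\ell/2-1$ to $I-N$. It follows that $m\le Cm_*$.

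Next use the map $\ell\mapsto\ell+1$ in (21). It decreases $S$ and increases $I$ by at most $m+2/\gamma\le3m$. Hence $L\le Cm+O_p(1)$.

The proof of lemma 3(d) uses only lemma 1 and the boundedness of $\sigma$, so (23) holds. Step 1 holds because $F=o_p(n)$. On $E$,

$$G(\beta^\circ)\ge nT_{\lceil m\rceil}(A)/2\ge cb_n,$$

whereas $m$, $L$ and $\kappa_n$ are $o_p(b_n)$. Thus (23) gives (25), and step 3 applies unchanged. This completes the proof. ∎

## Appendix B: Proofs of theorems 2 and 3

### B.1. Proof of theorem 2

Put $\beta^*=\beta_\gamma$ and $E=\{|\beta-\beta^*|\ge\delta\}$, and choose $A$ and $\beta^\circ$ as in Section A.4. Inequality (23) remains valid. We have $G(\beta)=nJ_\lambda(\beta)/\lambda$, where

$$J_\lambda(\beta)=\sum_k\frac{\lambda k^\gamma}{\lambda+k^\gamma}\,r_k(\beta)^2.$$

Each $J_\lambda$ is continuous in $\beta$, and $J_\lambda$ increases to $J$ as $\lambda\to\infty$. The open sets $\{J_\lambda>J(\beta^*)\}$ increase and cover the compact set $A$. Hence there are $\lambda_0$ and $c>0$ such that $J_\lambda\ge J(\beta^*)+c$ on $A$ for all $\lambda\ge\lambda_0$.

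Lemma 3(a) implies that $\lambda\to\infty$ in probability. Therefore, on $E$ and apart from an event of vanishing probability,

$$G^*\le(1-\rho)G(\beta^\circ),\qquad L\le CG(\beta^\circ) \tag{26}$$

for some $\rho>0$. Lemma 3(b) and (23) then give $m\le CG(\beta^\circ)+O_p(\kappa_n)$.

However, $m+L=m+2\nu nm^{-\gamma}\ge cn^{1/(\gamma+1)}$. It follows that $G(\beta^\circ)/\kappa_n\to\infty$ on $E$. For sufficiently small $\varepsilon$, inequalities (23) and (26) are then incompatible. Hence the probability of $E$ tends to 0. ∎

### B.2. Proof of theorem 3

Put $m_*=n^{1/(2s+1)}$, so that $\delta_n=m_*^{t-s}$. Take $\gamma_0=2s+1$ in (20). Summing over dyadic blocks and using $T_j(\beta^*)\le Cj^{-2s}$ gives $\bar D\le Cm_*$. By lemma 2 and fact (i),

$$m+F(\beta)\le Cm_* \tag{27}$$

with probability tending to 1.

Let $j=\lceil Cm_*\rceil$ and $b=\beta-\beta^*$. Since $u_k\ge1/2$ for $k>j$, inequality (9) gives

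$$\{2F(\beta)\}^{1/2}\ge|b|(nH_j)^{1/2}-\{nT_j(\beta^*)\}^{1/2}-C(1+|b|).$$

Here $nH_j\ge cm_*^{2s+1-2t}\to\infty$ and $nT_j(\beta^*)\le Cm_*$. Thus $|b|\le C\delta_n$, which proves (a).

For (b), let $Q=n\sum_ku_kh_k^2$ and $\tilde Q=n\sum_ku_k\tilde h_k^2$. By (27), $Q\ge cnm_*^{-2t}\to\infty$. By (A), $\tilde Q^{1/2}=Q^{1/2}+O(1)$. Given $\sigma,\lambda,\gamma$, the posterior of $\beta-\beta^*$ is normal with variance at most $\sigma^2/\tilde Q$ and mean

$$\frac{n^{1/2}\sum_{k\le K}u_k\tilde h_k\{a_k(\beta^*)+z_k\}+\sigma^2(b_0-\beta^*)/B_0}{\tilde Q+\sigma^2/B_0}.$$

By summation by parts and the Cauchy–Schwarz inequality, the term involving $z$ is at most

$$\tilde Q^{1/2}\max_j\chi_j=O_p\{(Q\log n)^{1/2}\}$$

in absolute value, where $\chi_j$ is as in lemma 1. Since $G(\beta^*)\le C_0^2Q$, condition (A) shows that the term involving $a_k(\beta^*)$ equals

$$C_0\,n\sum_ku_kk^{t-s}h_k^2+O(Q^{1/2}).$$

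Choose an integer $M\asymp m_*$ that is a sufficiently large multiple of $m_*$ to give $nH_M\le Q/2$. The terms with $k\le M$ then contribute at least $C_0M^{t-s}Q/2$, and the others are non-negative. Consequently

$$\beta-\beta^*\ge c\delta_n-O_p[\{\log(n)/Q\}^{1/2}].$$

Since $Q^{-1/2}\le C\delta_nm_*^{-1/2}$, the last term is $o_p(\delta_n)$. This proves (b). ∎
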